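# Saturation to All Orders in Orthogonal Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian weights, the finite-width corrections to a critical neural network grow with depth. For orthogonal weights and the tanh activation, Day et al. observed that the first corrections level off instead. Guillen and Gerken reproduced this saturation from layer-wise recursions, solved for one input at leading order in 1/width. In this article, we prove saturation at every order. We treat odd sigmoidal activations, any finite set of inputs, and all joint cumulants of the preactivations, the neural tangent kernel (NTK) and its higher descendants. Each cumulant has a complete expansion in 1/width whose normalized coefficients and remainders are bounded uniformly in depth, and each coefficient converges at large depth. We also determine the infinite-depth limit at every fixed width. This gives exact saturation values, some of which are invisible at leading order.

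## 1 Introduction

The statistics of a randomly initialized network of width $n$ can be organized in a power series in $1/n$ [3, 9]. Tuning the initialization to criticality removes exponential dependence on the depth $\ell$, but it does not keep the corrections small. For Gaussian weights, the effective expansion parameter is $\ell/n$ [3, 4].

Orthogonal weights behave differently. Day, Kahn and Roberts [2] found that the normalized four-point vertex of a tanh network is independent of depth at leading order. They measured a similar saturation for the NTK tensors.

Guillen and Gerken [1] derived the corresponding recursions and gave Feynman rules for all orders. Their criticality theorem [1, Section 5.1] states that criticality at infinite width carries over to the preactivation and NTK cumulants. This conclusion is shared by Gaussian networks, and it permits polynomial growth in $\ell$. Saturation itself is obtained in [1] from numerical iteration and a large-depth ansatz. That analysis covers one input and the leading terms of the rank-four tensors and the sextic vertex. It leaves open whether higher orders saturate, and whether the series describes the network at all when $\ell>n$.

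In this article, we answer both questions affirmatively. A joint cumulant with $2p$ neural indices and $e$ parameter contractions is bounded by
$$C\,n^{1-p}\,\ell^{\,e-p}\qquad\text{for all }n\text{ and }\ell .$$
The power of $\ell$ is the natural scale of the observables. After division by this bound, the expansion to any order has a remainder that is uniform in $\ell$.

The proof rests on two facts. First, an orthogonal layer preserves Gram matrices exactly. Second, the cubic term of the activation does not change the angle between two inputs on average, at any width. The perturbations of these angles are therefore summable over layers, and all other variables are contracted.

**Limitations.** We study multilayer perceptrons at initialization with odd sigmoidal activations, whereas the criticality theorem of [1] is stated for general activations. Some restriction is necessary, since saturation fails for ReLU [2]. The expansion is asymptotic, and we do not claim that it converges.

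The contributions of this article are the following:

- We prove a $1/n$ expansion of every joint cumulant of the NTK hierarchy, to all orders and uniformly in depth (Theorem 4.2).
- We determine the infinite-depth limit of this hierarchy at every finite width (Theorem 4.3).
- We show that every order saturates (Theorem 5.1). We also compute exact single-input limits of $V_{2p}$, $D$, $F$, $A$, $B$, $P$ and $Q$, and correct the value of $Q$ given in [1].

## 2 Related work

Orthogonal initializations were analyzed for linear networks in [5] and through Jacobian spectra in [6]. Their infinite-width NTK equals the Gaussian one [7]. Combette, Pustelnik and Venaille [8] take the width to infinity before the depth. They show that input correlations survive when $\sigma''(0)=0$ and that the NTK becomes proportional to the limiting correlation. They also estimate the leading finite-size fluctuations. Caesar [14] computes a first-order shift of the edge of chaos, including for orthogonal weights.

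For Gaussian weights, Hanin [4] proved that the $2p$-th cumulants of preactivations are $\mathcal O(n^{1-p})$ at fixed depth. Nica and Ortmann [13] proved Edgeworth approximations at fixed depth. Diagrammatic criticality arguments appear in [10, 11], and graphs of contracted derivatives were studied in [12]. The works closest to ours are [1, 2].

Several of our tools are borrowed. Collective variables and the use of total cumulance follow [4]. Our Gaussian directions are a probabilistic version of the colors of [11]. Appendix B combines Schwinger–Dyson identities for Haar measure, as in [18], with the generator form of Stein's method [19]. Expanding the error along a limiting flow goes back to Talay and Tubaro [15]. It is used for particle systems in [16], and uniformly in time in [17]. Appendix D.2 uses standard stochastic approximation arguments [20].

## 3 Orthogonal neural networks

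We consider the network
$$z^{(1)}(x)=W^{(1)}x+b^{(1)},\qquad z^{(\ell+1)}(x)=W^{(\ell+1)}\sigma\big(z^{(\ell)}(x)\big)+b^{(\ell+1)} \tag{1}$$
on $\mathbb R^n$. The weights are independent Haar matrices in $\mathrm O(n)$. The biases are trainable and initialized to zero.

Throughout, $\sigma$ is smooth, odd and nondecreasing. We assume that $\sigma$ and each of its derivatives are bounded, that $\sigma(t)<t$ for $t>0$, and that
$$\sigma(t)=t-\tfrac{\gamma}{3}t^3+\mathcal O(t^5),\qquad\gamma>0 .$$
The network is then critical. Examples with $\gamma=1$ are $\tanh$, $\arctan$ and $\frac{\sqrt\pi}{2}\operatorname{erf}$. The function $\sigma(t)^{-2}-t^{-2}$ is positive and has positive finite limits at $0$ and $\infty$. Hence there are constants $c_\pm$ with
$$0<c_-\le\sigma(t)^{-2}-t^{-2}\le c_+\qquad(t\neq0). \tag{2}$$

We fix inputs $x_1,\dots,x_m$ whose Gram matrix $G_{\alpha\beta}=x_\alpha\cdot x_\beta/n$ satisfies $c_0\le G_{\alpha\alpha}\le1/c_0$ for some $c_0>0$. The matrix $G$ may be singular.

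### 3.1 The NTK and its descendants

Each parameter $\theta_\mu$ has a learning rate $\lambda_\mu$. As in [1, 3], it equals $\lambda_W/n$ for a weight and $\lambda_b/\ell$ for a bias in layer $\ell$, with constants $\lambda_W,\lambda_b\ge0$.

Let $\mathfrak g$ be a finite connected graph without self-loops. Multiple edges are allowed. Each vertex $v$ carries an input label $\alpha_v$ and a neural index $i_v$, and $I_v$ denotes the set of edges at $v$. Define
$$\widehat T^{(\ell)}_{\mathfrak g}=\sum_{(\mu_e)}\ \prod_e\lambda_{\mu_e}\prod_v\Big[\Big(\prod_{e\in I_v}\frac{\partial}{\partial\theta_{\mu_e}}\Big)z^{(\ell)}_{i_v}(x_{\alpha_v})\Big]. \tag{3}$$
A single vertex gives a preactivation, and a single edge gives the NTK $\widehat\Theta$. The path on three vertices gives the dNTK, and the two trees on four vertices give the two ddNTKs.

Fix graphs $\mathfrak g_1,\dots,\mathfrak g_k$, and let $\mathcal E$ be the disjoint union of their edge sets. We write $\mathbb E^c$ for joint cumulants. Rotating the last layer shows that the joint cumulant of the observables is an $\mathrm O(n)$-invariant tensor. It vanishes if the total number of vertices is odd. If this number is $2p$, invariant tensors are spanned by the products $\delta^\pi$ of Kronecker deltas, indexed by the pairings $\pi$ of the vertices [21]. We can therefore write
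$$\mathbb E^c\big[\widehat T^{(\ell)}_{\mathfrak g_1},\dots,\widehat T^{(\ell)}_{\mathfrak g_k}\big]=n^{1-p}\,\ell^{\,|\mathcal E|-p}\sum_\pi\mathcal C^{(\ell)}_\pi(n)\,\delta^\pi . \tag{4}$$
For $n\ge p$, the coefficient of $\delta^\pi$ is read off by giving the $p$ pairs of $\pi$ the distinct indices $1,\dots,p$. The tensors of [1] are the lowest-rank cases of (4), up to the displayed power of $\ell$.

## 4 Finite-width statistics at arbitrary depth

### 4.1 Colors as Gaussian directions

For each $e\in\mathcal E$, let $\xi_e$ be a vector in parameter space with independent $\mathcal N(0,\lambda_\mu)$ entries. These vectors are independent of each other and of the weights. For $I\subseteq\mathcal E$, let $\partial_I$ be the mixed derivative in the directions $\xi_e$, $e\in I$. Set $L_v=\partial_{I_v}z^{(\ell)}_{i_v}(x_{\alpha_v})$.

**Lemma 4.1.** *The left-hand side of (4) equals the joint cumulant of the $2p$ variables $L_v$.*

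*Proof.* Consider the average $\mathbb E_\xi\prod_{v\in\mathcal B}L_v$ for a set $\mathcal B$ of vertices. If $\mathcal B$ is a union of graphs, this is the product of their observables. Otherwise, connectedness gives an edge $e$ with exactly one endpoint in $\mathcal B$. The product is then linear in $\xi_e$, so its average vanishes. The formulas expressing the two cumulants in terms of moments thus agree term by term. ∎

### 4.2 The expansion

The main result is the following.

**Theorem 4.2.** *Fix the graphs and a pairing $\pi$. There are numbers $\mathcal C^{(\ell)}_{\pi,j}$, independent of $n$ and depending on the inputs only through $G$, such that for all $M\ge0$, $\ell\ge1$ and $n\ge p$,*
$$\Big|\mathcal C^{(\ell)}_\pi(n)-\sum_{j<M}\frac{\mathcal C^{(\ell)}_{\pi,j}}{n^j}\Big|\le\frac{C_M}{n^M},\qquad\big|\mathcal C^{(\ell)}_{\pi,M}\big|\le C_M. \tag{5}$$
*The constant $C_M$ depends only on $M$, the graphs, $\sigma$, $\lambda_W$, $\lambda_b$ and $c_0$. Moreover, every component of (4) is bounded by $Cn^{1-p}\ell^{|\mathcal E|-p}$ for all $n,\ell\ge1$.*

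*Proof.* See Appendix D.1. ∎

### 4.3 Infinite depth at fixed width

Set $O_\ell=W^{(\ell)}\cdots W^{(1)}$ and
$$\kappa=\frac{n+2}{2\gamma n}.$$
Given unit vectors $u_1,\dots,u_m\in\mathbb R^n$, put $w_{\alpha\emptyset}=u_\alpha$. For $\emptyset\ne I\subseteq\mathcal E$, introduce a variable $w_{\alpha I}\in\mathbb R^n$ of degree $|I|$. Let $\mathcal V$ be the span of the monomials of even degree at most $2|\mathcal E|$. On $\mathcal V$, define
$$\begin{aligned}\mathcal G_u={}&\frac12\sum_{\alpha,\,I\ne\emptyset}\Big[(1-|I|)\,w_{\alpha I}-\sum_{I_1\sqcup I_2\sqcup I_3=I}(w_{\alpha I_1}\cdot w_{\alpha I_2})\,w_{\alpha I_3}\Big]\cdot\nabla_{\alpha I}\\&+\frac1{2n}\sum_{\alpha,\beta,\,I,J\ne\emptyset}\Big[\lambda_W\sum_{e\in I\cap J}w_{\alpha,I\setminus e}\cdot w_{\beta,J\setminus e}+\frac{\lambda_b}{\kappa}\mathbf 1_{I=J,\,|I|=1}\Big]\nabla_{\alpha I}\cdot\nabla_{\beta J}.\end{aligned} \tag{6}$$
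The sets $I_1,I_2,I_3$ are ordered and may be empty.

**Theorem 4.3.** *Fix $n\ge1$. There is a unique linear functional $\mathsf E_u$ on $\mathcal V$ with $\mathsf E_u1=1$ and $\mathsf E_u\mathcal G_u=0$, and it depends polynomially on $u$. The directions of $O_\ell^\top z^{(\ell)}(x_\alpha)$ converge almost surely to random unit vectors $u_\alpha$. For a graph $\mathfrak g$ with $\nu$ vertices and edge set $\mathcal E$,*
$$\ell^{\,\nu/2-|\mathcal E|}\,(O_\ell^\top)^{\otimes\nu}\,\widehat T^{(\ell)}_{\mathfrak g}=(n\kappa)^{\nu/2}\,\mathsf E_u\Big[\bigotimes_vw_{\alpha_vI_v}\Big]+\mathcal O(\ell^{-1/2}) \tag{7}$$
*in $L^k$ for every finite $k$, with constants that may depend on $n$.*

*Without the rotation by $O_\ell^\top$, the rescaled observables converge jointly in law and in all moments. The limit is the same expression with $u_\alpha$ replaced by $Ou_\alpha$, where $O$ is an independent Haar matrix.*

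*Proof.* See Appendix D.2. ∎

Thus the only randomness that survives in the whole hierarchy is one unit vector per input.

## 5 Applications

### 5.1 Saturation at every order

**Theorem 5.1.** *As $\ell\to\infty$, each coefficient $\mathcal C^{(\ell)}_{\pi,j}$ converges, and $\mathcal C^{(\ell)}_\pi(n)$ converges uniformly in $n\ge p$. The limits satisfy (5).*

*Proof.* Convergence for each fixed $n$ follows from Theorem 4.3. Suppose that the coefficients of order below $j$ converge. By (5), $\mathcal C^{(\ell)}_{\pi,j}$ lies within $C_{j+1}/n$ of
$$n^j\Big(\mathcal C^{(\ell)}_\pi(n)-\sum_{i<j}\mathcal C^{(\ell)}_{\pi,i}\,n^{-i}\Big),$$
which converges in $\ell$. Since $n$ is arbitrary, $\mathcal C^{(\ell)}_{\pi,j}$ is a Cauchy sequence. We may now pass to the limit in (5). The case $M=1$ gives
$$\big|\mathcal C^{(\ell)}_\pi(n)-\mathcal C^{(\infty)}_\pi(n)\big|\le\big|\mathcal C^{(\ell)}_{\pi,0}-\mathcal C^{(\infty)}_{\pi,0}\big|+2C_1/n .$$
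Together with convergence at each fixed $n$, this proves uniformity. ∎

In particular, the large-depth limit commutes with the $1/n$ expansion at every order.

### 5.2 The limiting NTK and dNTK

Write $\Pi_\alpha=u_\alpha u_\alpha^\top$. For a single edge $e$, the matrix $C=\mathsf E_u[w_{\alpha e}w_{\beta e}^\top]$ satisfies, by (6),
$$\big(\tfrac12+\Pi_\alpha\big)C+C\big(\tfrac12+\Pi_\beta\big)=\frac{\lambda_b+\lambda_W\kappa\,u_\alpha\cdot u_\beta}{n\kappa}\,\mathbb I .$$
Solving this equation gives
$$O_\ell^\top\,\widehat\Theta^{(\ell)}(x_\alpha,x_\beta)\,O_\ell\longrightarrow\big(\lambda_b+\lambda_W\kappa\,u_\alpha\cdot u_\beta\big)\Big(\mathbb I-\frac{\Pi_\alpha+\Pi_\beta}2+\frac{\Pi_\alpha\Pi_\beta}3\Big). \tag{8}$$
For $\lambda_b=0$, the scalar factor is the finite-width counterpart of the proportionality found in [8].

For one input, put $\vartheta=\lambda_b+\lambda_W\kappa$ and $\Pi^\perp=\mathbb I-\Pi$. For two edges $e,f$, the tensor $T=\mathsf E_u[w_{ef}\otimes w_e\otimes w_f]$ satisfies
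$$\big[(2+\Pi^{[1]}+\Pi^{[2]}+\Pi^{[3]})T\big]_{ijk}=\Big(\frac{\lambda_W}{n}\delta_{ij}-C_{ij}\Big)(Cu)_k+\Big(\frac{\lambda_W}{n}\delta_{ik}-C_{ik}\Big)(Cu)_j-u_i(C^2)_{jk},$$
where $\Pi^{[s]}$ acts on the $s$-th index. In the rotated frame, this yields
$$\frac{\widehat{\mathrm d\Theta}^{(\ell)}_{ijk}}{\sqrt\ell}\longrightarrow\frac{\vartheta}{\sqrt{n\kappa}}\Big[-\frac\vartheta3u_i\Pi^\perp_{jk}-\frac{\lambda_b}9\big(\Pi^\perp_{ij}u_k+\Pi^\perp_{ik}u_j\big)+\frac{\vartheta-2\lambda_b}{15}u_iu_ju_k\Big]. \tag{9}$$

### 5.3 Single-input solutions

For one input and $n\ge2$, define the exact finite-width tensors by
$$\begin{aligned}n\,\mathbb E^c[z_i,z_j,\widehat\Theta_{kl}]&=D\,\delta_{ij}\delta_{kl}+F(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}),\\n\,\mathbb E^c[\widehat\Theta_{ij},\widehat\Theta_{kl}]&=A\,\delta_{ij}\delta_{kl}+B(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}),\\n\,\mathbb E^c[\widehat{\mathrm d\Theta}_{ijk},z_l]&=P\,\delta_{il}\delta_{jk}+Q(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}).\end{aligned}$$
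By Theorem 4.3, $\sqrt\ell\,z$ converges in law to $\sqrt{n\kappa}\,u$, jointly with (8) and (9), where $u$ is now uniform on the sphere. Its moments are
$$\mathbb E[u_iu_j]=\frac{\delta_{ij}}n,\qquad\mathbb E[u_iu_ju_ku_l]=\frac{\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}}{n(n+2)}. \tag{10}$$
Substitution gives the limits
$$\begin{aligned}\ell D&\to\frac{4\kappa\vartheta}{3(n+2)},&\ell F&\to-\frac{2n\kappa\vartheta}{3(n+2)},\\A&\to-\frac{8\vartheta^2}{9n(n+2)},&B&\to\frac{4\vartheta^2}{9(n+2)},\\P&\to-\frac{\vartheta^2}3+\frac{\vartheta(18\vartheta+4\lambda_b)}{45(n+2)},\qquad&Q&\to-\frac{\vartheta\lambda_b}9+\frac{\vartheta(18\vartheta+4\lambda_b)}{45(n+2)}.\end{aligned} \tag{11}$$

Next, let $n^{1-p}V_{2p}$ be the coefficient of a pairing in the cumulant of $2p$ preactivations. The moment generating function $f$ of one coordinate of $u$ solves $f''(s)+(n-1)f'(s)/s=f(s)$. Expanding $f'(nt)/f(nt)=\sum_ph_pt^{2p-1}$, we obtain
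$$\ell^pV_{2p}\to2^{p-1}(p-1)!\,\kappa^ph_p,\qquad h_1=1,\qquad h_p=-\frac n{n+2p-2}\sum_{j=1}^{p-1}h_jh_{p-j}. \tag{12}$$
These are the cumulants of a uniform point on a sphere, as for the linear networks of [2]. As $n\to\infty$, $(-1)^{p-1}h_p$ tends to the Catalan number $\frac1p\binom{2p-2}{p-1}$. The powers of $n$ and $\ell$ in Theorem 4.2 are therefore attained for every $p$.

### 5.4 Comparison with the large-$\ell$ expansions

Take $\sigma=\tanh$ and $\lambda_W=\lambda_b=1$. Letting $n\to\infty$ in (11) and (12) gives
$$\ell^2V_4\to-\tfrac12,\qquad\ell^3V_6\to2,\qquad\ell F\to-\tfrac12,\qquad P\to-\tfrac34,$$
in agreement with [1].

The leading-order values of $\ell D$, $A$ and $B$ in [1] decay like $1/\ell$. At any finite width, these quantities instead tend to the nonzero limits (11). For $D$ and $A$, the limit has the opposite sign to the leading-order value.

For $Q$ we find $-\frac16$, whereas [1] reports $-\frac{17}{12}$. The following formal check, which no proof relies on, supports our value. The recursion for $Q$ in [1] contains the Gaussian term $\lambda_WF^{(\ell+1)}$. This term arises from an average over only two weights, so it does not receive the Weingarten subtraction that $F$ does. In the notation of [1], it should read $\lambda_W(F^{(\ell+1)}+K^{(\ell+1)}\chi_\perp^{(\ell)}\Theta^{(\ell)})$. At large depth, the recursion then becomes
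$$Q^{(\ell+1)}\approx\Big(1-\frac3\ell\Big)Q^{(\ell)}+\frac1\ell\Big(-\frac94+\frac14+\frac32\Big),$$
whose fixed point is $-\frac16$.

## References

[1] M. Guillen, J. E. Gerken. Criticality and saturation in orthogonal neural networks. arXiv:2605.06563.

[2] H. Day, Y. Kahn, D. A. Roberts. Feature learning and generalization in deep networks with orthogonal weights. *Mach. Learn.: Sci. Technol.* 6 (2025), 035027.

[3] D. A. Roberts, S. Yaida, B. Hanin. *The Principles of Deep Learning Theory.* Cambridge University Press, 2022.

[4] B. Hanin. Random fully connected neural networks as perturbatively solvable hierarchies. arXiv:2204.01058.

[5] A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. arXiv:1312.6120.

[6] J. Pennington, S. Schoenholz, S. Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry: theory and practice. arXiv:1711.04735.

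[7] W. Huang, W. Du, R. Y. D. Xu. On the neural tangent kernel of deep networks with orthogonal initialization. arXiv:2004.05867.

[8] A. Combette, N. Pustelnik, A. Venaille. Correlation flow governs learning at criticality. arXiv:2608.08350.

[9] S. Yaida. Non-Gaussian processes and neural networks at finite widths. arXiv:1910.00019.

[10] I. Banta, T. Cai, N. Craig, Z. Zhang. Structures of neural network effective theories. arXiv:2305.02334.

[11] M. Guillen, P. Misof, J. E. Gerken. Finite-width neural tangent kernels from Feynman diagrams. arXiv:2508.11522.

[12] E. Dyer, G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. arXiv:1909.11304.

[13] M. Nica, J. Ortmann. Para-Gaussian approximations of random deep neural networks. arXiv:2610.37388.

[14] A. Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582.

[15] D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.* 8 (1990).

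[16] J.-F. Chassagneux, L. Szpruch, A. Tse. Weak quantitative propagation of chaos via differential calculus on the space of measures. arXiv:1901.02556.

[17] A. Bernou, M. Duerinckx. Uniform-in-time estimates on corrections to mean field for interacting Brownian particles. arXiv:2405.19306.

[18] B. Collins, A. Guionnet, E. Maurel-Segala. Asymptotics of unitary and orthogonal matrix integrals. arXiv:math/0608193.

[19] A. D. Barbour. Stein's method for diffusion approximations. *Probab. Theory Related Fields* 84 (1990).

[20] H. Kushner, G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications.* Springer, 2003.

[21] B. Collins, P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* 264 (2006).

[22] D. Brillinger. The calculation of cumulants via conditioning. *Ann. Inst. Statist. Math.* 21 (1969).

## A The layer-wise Markov chain

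### A.1 Definition

We use indices $a=(\alpha,I)$ and $b=(\beta,J)$ with $I,J\subseteq\mathcal E$, and abbreviate $(\alpha,\emptyset)$ to $\alpha$. Let $h_\alpha$ be the input to layer $\ell$. Thus $h_\alpha=x_\alpha$ for $\ell=1$, and $h_\alpha=\sigma(z^{(\ell-1)}(x_\alpha))$ otherwise. Define
$$\eta=\ell^{-1/2},\qquad q_\alpha=\frac{|h_\alpha|^2}n,\qquad r_\alpha=\frac1{\ell q_\alpha},\qquad H_a=\frac{\eta^{|I|}}{\sqrt{q_\alpha}}\,\partial_Ih_\alpha,\qquad X_{ab}=\frac{H_a\cdot H_b}n .$$
The state of layer $\ell$ is $\omega_\ell=(r,X)$. Differentiating (1) gives
$$\frac{\eta^{|I|}}{\sqrt{q_\alpha}}\,\partial_Iz^{(\ell)}(x_\alpha)=Y_a:=Z_a+\eta N_a,\qquad Z=W^{(\ell)}H. \tag{13}$$
The term $N$ collects the derivatives that act on the parameters of layer $\ell$. Given the weights and directions of the earlier layers, $N$ is independent of $Z$. Its rows are independent centered Gaussians with covariance
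$$\Sigma_{ab}=\lambda_W\sum_{e\in I\cap J}X_{(\alpha,I\setminus e)(\beta,J\setminus e)}+\lambda_b\sqrt{r_\alpha r_\beta}\;\mathbf 1_{I=J,\,|I|=1}. \tag{14}$$
The conditional law of $Z$ depends only on $X$, and $Z^\top Z=nX$ holds exactly.

Put $\sigma_\tau(y)=\sigma(\tau y)/\tau$. This function is smooth and even in $\tau$, with $\sigma_0(y)=y$. Let $\tau_\alpha=\eta/\sqrt{r_\alpha}$. By the chain rule, the normalized derivatives of the activation and their Gram matrix are
$$\varphi_a(y)=\sum_{\mathcal P}\sigma_{\tau_\alpha}^{(|\mathcal P|)}(y_\alpha)\prod_{J\in\mathcal P}y_{\alpha J},\qquad S_{ab}=\frac1n\sum_{i=1}^n\varphi_a(Y_i)\varphi_b(Y_i).$$
Here $\mathcal P$ runs over the set partitions of $I$, and $Y_i$ is the $i$-th row of $Y$. The next state $\omega'=(r',X')$ is
$$r'_\alpha=\frac{r_\alpha}{(1+\eta^2)S_{\alpha\alpha}},\qquad X'_{ab}=(1+\eta^2)^{-(|I|+|J|)/2}\frac{S_{ab}}{\sqrt{S_{\alpha\alpha}S_{\beta\beta}}}. \tag{15}$$
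Hence $\omega_\ell$ is a Markov chain.

From now on, $\eta\in[-1,1]$ is a free parameter in (15). The law of $(Z,N)$ does not depend on $\eta$, and $\omega'=\omega$ at $\eta=0$. We use the following notation:

- $\mathcal T_\eta g(\omega)=\mathbb E\,g(\omega')$ is the transition operator.
- $\langle\cdot\rangle$ is the expectation in which the rows of $Z$ are replaced by independent $\mathcal N(0,X)$ vectors.
- $\Phi_\eta(\omega)$ is the result of replacing $S$ by $\langle S\rangle$ in (15).

Let $\mu_\alpha=\frac1n\sum_iZ_{i\alpha}^4$. Applying (2) and Jensen's inequality gives
$$1+c_-\tau_\alpha^2\le S_{\alpha\alpha}^{-1}\le1+c_+\tau_\alpha^2\mu_\alpha . \tag{16}$$
The first inequality uses the concavity of $s/(1+c_-\tau_\alpha^2s)$. The second uses the convexity of $1/(1+c_+\tau_\alpha^2s)$ with the probability weights $Z_{i\alpha}^2/n$. The same bounds hold for $\langle S_{\alpha\alpha}\rangle$, with $3$ in place of $\mu_\alpha$.

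Set $c=\min(c_0,c_-)$. By (16), both the chain and $\Phi_\eta$ preserve the convex set
$$\mathcal D=\{(r,X):\ r_\alpha\ge c,\ X\succeq0,\ X_{\alpha\alpha}=1\}.$$
The initial state is determined by $G$ and lies in a fixed compact subset of $\mathcal D$. We call the coordinates $\rho_{\alpha\beta}=X_{\alpha\beta}$, $\alpha<\beta$, *marginal*. All other coordinates are called *stable*.

### A.2 Moment bounds

An entry of $Z_a$ is $\sqrt{nX_{aa}}$ times a coordinate of a uniform unit vector. Its even moments are therefore at most those of $\mathcal N(0,X_{aa})$. In particular, all moments of $\mu_\alpha$ and $S_{\alpha\alpha}^{-1}$ are bounded uniformly in $n$, $\eta$ and $\omega\in\mathcal D$. Taylor's formula gives, in every $L^k$ and with the same uniformity,
$$S_{\alpha\alpha}^{-1/2}=1+\tfrac\gamma3\tau_\alpha^2\mu_\alpha+\mathcal O(\tau_\alpha^4). \tag{17}$$

**Lemma A.1.** *For every $k$, $\mathbb E|\omega_\ell|^k$ is bounded uniformly in $n$, $\ell$ and $G$.*

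*Proof.* By (15) and (16), $(\ell+1)r'_\alpha\le\ell r_\alpha+c_+\mu_\alpha$. Summing over layers bounds all moments of $r_\alpha$.

Since $X\succeq0$, it remains to bound $v=X_{aa}$ for $a=(\alpha,I)$ with $I\neq\emptyset$. We use induction on $|I|$. By the induction hypothesis,
$$\Lambda=\Big(1+r_\alpha+\sum_{J\subsetneq I}X_{(\alpha,J)(\alpha,J)}\Big)^{|I|}$$
has bounded moments.

Condition on $\omega$ and use the norm $\|y\|^2=|y|^2/n$. We have $\sigma_\tau'(y)=1-\gamma\tau^2y^2+\mathcal O(\tau^4y^4)$. For $j\ge2$, we have $|\sigma_\tau^{(j)}(y)|\le C\tau^2(1+|y|)$. Together with (17), this gives $v'=\|Z_a+\Delta\|^2$, where
$$\Delta_i=\eta N_{ia}+\eta^2\Big[-\frac{|I|}2+\frac\gamma{r_\alpha}\Big(\frac{\mu_\alpha}3-Z_{i\alpha}^2\Big)\Big]Z_{ia}+\mathcal O\big(\eta^4\sqrt v+\eta^2\Lambda\big)$$
in every $L^k$. In particular, $\|\Delta\|=\mathcal O(\eta^2\sqrt v+\eta\Lambda)$. By (10),
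$$\mathbb E\,\frac1n\sum_i\Big(\frac{\mu_\alpha}3-Z_{i\alpha}^2\Big)Z_{ia}^2=-\frac{2n}{n+2}X_{\alpha a}^2\le0 .$$
Hence $\mathbb E[Z_a\cdot\Delta/n]\le-\eta^2v/2+C(\eta^4v+\eta^2\sqrt v\Lambda)$. For an integer $k\ge1$, expanding the norm gives
$$v'^k\le v^k+2kv^{k-1}Z_a\cdot\Delta/n+C\big(v^{k-1}\|\Delta\|^2+\|\Delta\|^{2k}\big).$$
Taking expectations and using Young's inequality, we obtain
$$\mathbb E[v'^k\mid\omega]\le\big(1-\tfrac12\eta^2+C\eta^4\big)v^k+C\eta^2\Lambda^{2k}.$$
With $\eta^2=1/\ell$, this recursion bounds $\mathbb Ev^k$ uniformly. ∎

## B Expansion of a single layer

We call a function *tempered* if it is smooth up to the boundary of its convex domain and each derivative grows at most polynomially. A family of tempered functions is *bounded* if these growth bounds are uniform over the family.

Products and compositions preserve both properties. So do Gaussian averages with a tempered covariance, even a singular one. This follows from the Gaussian interpolation formula
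$$\langle f\rangle_{C_1}-\langle f\rangle_{C_0}=\frac12\int_0^1\sum_{a,b}(C_1-C_0)_{ab}\,\langle\partial_a\partial_bf\rangle_{(1-t)C_0+tC_1}\,dt .$$

In this appendix, expectations are taken at fixed $\omega\in\mathcal D$. The symbol $\mathcal O(n^{-j})$ denotes a bound $C(1+|\omega|)^Cn^{-j}$ for all sufficiently large $n$. We call $f(\omega,\eta;n)$ *expandable* if there are tempered functions $f_j(\omega,\eta)$ such that
$$f=\sum_{j<M}f_jn^{-j}+\mathcal O(n^{-M})\qquad\text{for every }M.$$
All statements below are uniform when the given functions range over bounded families. That is, the coefficients form bounded families, and the constants and thresholds on $n$ are uniform.

### B.1 Functions of finitely many rows

**Lemma B.1.** *Let $f,f_1,\dots,f_k$ be tempered functions of $(\omega,\eta)$ and a fixed number of rows of $(Z,N)$.*

*(a) $\mathbb Ef$ is expandable, with leading term $\langle f\rangle$.*

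*(b) If $f_1,\dots,f_k$ split into $j+1$ nonempty groups that depend on disjoint sets of rows, then $\mathbb E^c[f_1,\dots,f_k]=\mathcal O(n^{-j})$.*

*Proof.* Write $\partial_{ia}=\partial/\partial Z_{ia}$. Rotation invariance gives
$$\mathbb E\sum_a(Z_{la}\partial_{ia}-Z_{ia}\partial_{la})(Z_{lb}f)=0 .$$
Sum over $l=1,\dots,n$ and use $Z^\top Z=nX$. The result is
$$\mathbb E\Big[Z_{ib}f-\sum_aX_{ab}\partial_{ia}f\Big]=\frac1n\,\mathbb E\Big[Z_{ib}f-\sum_{l,a}Z_{ia}Z_{lb}\partial_{la}f\Big]. \tag{18}$$
Let $\mathcal N$ be the sum of $\sum Z_{ib}\partial_{ib}-\sum X_{ab}\partial_{ia}\partial_{ib}$ and the analogous operator for $N$ and $\Sigma$. Let
$$\mathcal M=\sum Z_{ib}\partial_{ib}-\sum Z_{ia}Z_{lb}\partial_{la}\partial_{ib}.$$
Apply (18) to $\partial_{ib}f$, sum over $i$ and $b$, and use Gaussian integration by parts for $N$. This yields
$$\mathbb E\,\mathcal Nf=\tfrac1n\,\mathbb E\,\mathcal Mf. \tag{19}$$

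The semigroup $P_t=e^{-t\mathcal N}$ is given by Mehler's formula
$$P_tf(y)=\big\langle f\big(e^{-t}y+\sqrt{1-e^{-2t}}\,y'\big)\big\rangle,$$
where the average is over $y'$. Thus $P_tf$ and $e^t\nabla_yP_tf$ form bounded families, and $P_tf\to\langle f\rangle$. None of $P_t$, $\mathcal N$ and $\mathcal M$ enlarges the set of rows on which a function depends.

Integrating (19) along the semigroup gives
$$\mathbb Ef=\langle f\rangle+\frac1n\,\mathbb E\int_0^\infty\mathcal MP_tf\,dt .$$
The integral is again tempered, so iteration proves (a).

For (b), define $\Gamma_{\mathcal A}(f,g)=\mathcal A(fg)-f\mathcal Ag-g\mathcal Af$ for an operator $\mathcal A$. Put $g_s=P_tf_s$. Apply (19) to the formal power series $\exp\sum_s\epsilon_sg_s$, divide by its expectation, and extract the coefficient of $\epsilon_1\cdots\epsilon_k$. We obtain
$$\begin{aligned}-\frac d{dt}\mathbb E^c[g_1,\dots,g_k]={}&\frac1n\sum_s\mathbb E^c[g_1,\dots,\mathcal Mg_s,\dots,g_k]\\&+\sum_{s<s'}\mathbb E^c\Big[\big(\tfrac1n\Gamma_{\mathcal M}-\Gamma_{\mathcal N}\big)(g_s,g_{s'}),\ (g_l)_{l\ne s,s'}\Big].\end{aligned}$$
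Every term on the right contains a derivative of some $g_s$, and hence a factor $e^{-t}$.

We use induction on $j$ and, for fixed $j$, on $k$. The case $j=0$ is a moment bound. Let $j\ge1$. Each term with a factor $1/n$ retains at least $j$ groups, so it is $e^{-t}\mathcal O(n^{-j})$.

The function $\Gamma_{\mathcal N}(g_s,g_{s'})$ vanishes unless $g_s$ and $g_{s'}$ belong to the same group. In that case, the term has $k-1$ arguments and still $j+1$ groups, so it obeys the same bound. There are no such terms when $k=j+1$.

Since $k\ge2$, the cumulant tends to zero as $t\to\infty$. Integration over $t$ proves (b). ∎

### B.2 Collective variables

A *row average* is a variable $\frac1n\sum_if(\omega,\eta,Z_i,N_i)$ with $f$ tempered. A *collective variable* is a polynomial in row averages, the $S_{\alpha\alpha}^{-1/2}$, and tempered functions of $\omega'$. Its coefficients are tempered in $(\omega,\eta)$. By (15), this class is closed under $\partial_\eta$.

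**Lemma B.2.** *The expectation of a collective variable is expandable. Its leading term is obtained by replacing each row average by its Gaussian mean. A joint cumulant of $k$ collective variables is expandable and $\mathcal O(n^{1-k})$.*

*Proof.* We begin with monomials in row averages. Expand the averages and sort the index tuples by their pattern of coincidences. The fraction of tuples with a given pattern is a polynomial in $1/n$, and distinct indices dominate. Lemma B.1(a) now gives the first two claims.

For a cumulant of $k$ monomials, join two of them whenever they share an index. The fraction of tuples that produce $j$ connected components is $\mathcal O(n^{j-k})$. Each such tuple contributes $\mathcal O(n^{1-j})$ by Lemma B.1(b). The total is $\mathcal O(n^{1-k})$.

Expressing centered moments through cumulants, we see that a row average differs from its Gaussian mean by $\mathcal O(n^{-1/2})$ in every $L^k$.

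Now regard a general collective variable as a function of its row averages, including all the $S_{ab}$. Expand it to degree $2M-1$ around their Gaussian means. The conditions $S\succeq0$ and $0<S_{\alpha\alpha}\le r_\alpha/(c(1+\eta^2))$ are convex. Hence (15) stays in $\mathcal D$ along the segment used in Taylor's formula.

On this segment, the derivatives are polynomially bounded in $|\omega|$ and in the endpoint values of the averages and of $S_{\alpha\alpha}^{-1}$. By (16) and Hölder's inequality, the remainder is $\mathcal O(n^{-M})$ in every $L^k$. The Taylor coefficients are tempered and $M$ is arbitrary. The claims therefore reduce to the case of monomials. ∎

In particular, $\mathcal T_\eta g$ is expandable with leading term $g\circ\Phi_\eta$. The next lemma shows that its corrections are small in $\eta$ at all orders simultaneously.

**Lemma B.3.** *Let $g$ range over a bounded family. Suppose that, for numbers $\varepsilon=\varepsilon(g)>0$, the functions $\varepsilon^{-1}\partial_jg$ with $j$ stable also form a bounded family. Then, for $0<\eta\le1$, the functions of $\omega$*
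$$\frac{n\,(\mathcal T_\eta g-g\circ\Phi_\eta)}{\varepsilon\eta^2+\eta^3}$$
*are uniformly expandable.*

*Proof.* Dots denote $\eta$-derivatives at $\eta=0$. The vector $\dot\omega'$ is linear in $N$, so it has mean zero. Taylor's formula gives
$$\mathcal T_\eta g=g+\frac{\eta^2}2\Big(\sum_j\mathbb E[\ddot\omega'_j]\,\partial_jg+\sum_{i,j}\mathbb E[\dot\omega'_i\dot\omega'_j]\,\partial_i\partial_jg\Big)+\eta^3\mathcal R. \tag{20}$$
The remainder $\mathcal R$ is an integral of expectations of the collective variable $\partial_\eta^3g(\omega')$. By Lemma B.2, it is uniformly expandable, and so are the coefficients in the bracket.

For a marginal coordinate, (15) gives
$$\rho'_{\alpha\beta}=\rho_{\alpha\beta}-\frac{\gamma\eta^2}{3n}\sum_i\Big[\frac{Z_{i\alpha}^3(Z_{i\beta}-\rho_{\alpha\beta}Z_{i\alpha})}{r_\alpha}+(\alpha\leftrightarrow\beta)\Big]+\mathcal O(\eta^4).$$
The vector $H_\beta-\rho_{\alpha\beta}H_\alpha$ is orthogonal to $H_\alpha$. An orthogonal map therefore reverses it and fixes $H_\alpha$, so the sum has mean zero. Thus $\dot\rho'=0$ and $\mathbb E\ddot\rho'=0$ for every $n$.

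Only stable derivatives of $g$ remain in the bracket in (20). Hence $(\mathcal T_\eta g-g)/(\varepsilon\eta^2+\eta^3)$ is uniformly expandable. Subtracting its leading term and multiplying by $n$ proves the lemma. ∎

## C The infinite-width recursion

Let $\eta_s=s^{-1/2}$ and $\Phi_{s\to\ell}=\Phi_{\eta_{\ell-1}}\circ\dots\circ\Phi_{\eta_s}$, with $\Phi_{s\to s}$ the identity. Set
$$\varepsilon_{s,\ell}=(s/\ell)^{1/4}+1/s .$$

**Lemma C.1.** *The maps $\Phi_{s\to\ell}$, $1\le s\le\ell$, form a bounded family. So do the maps $\varepsilon_{s,\ell}^{-1}\,\partial_j\Phi_{s\to\ell}$ for every stable coordinate $j$.*

*Proof.* **Step 1: the structure of one layer.** The map $\Phi_\eta$ is tempered, even in $\eta$, and equal to the identity at $\eta=0$. We claim that the coordinates can be ordered so that each component depends only on itself and earlier coordinates, and
$$\begin{aligned}\Phi_{\eta,j}&=\omega_j+\eta^2f_{\eta,j},&|\partial_j\Phi_{\eta,j}|&\le1-\tfrac12\eta^2+C\eta^4&&(j\text{ stable}),\\\Phi_{\eta,j}&=\omega_j+\eta^4f_{\eta,j},&|\partial_j\Phi_{\eta,j}|&\le1+C\eta^4&&(j\text{ marginal}).\end{aligned} \tag{21}$$
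Here the $f_{\eta,j}$ form a bounded family, and $C$ does not depend on $\omega$.

We put the $r_\alpha$ first. We have $\langle S_{\alpha\alpha}\rangle^{-1}=1+\tau_\alpha^2\chi(\tau_\alpha)$ with $\chi$ smooth and even. The corresponding component is $(r_\alpha+\eta^2\chi(\tau_\alpha))/(1+\eta^2)$, whose slope is $1-\eta^2+\mathcal O(\eta^4)$.

For the other coordinates, let $\psi(c_1,c_2,c_3)$ be the mean of $\sigma_{\tau_\alpha}(y)\sigma_{\tau_\beta}(y')$. Here $y,y'$ are centered Gaussians with variances $c_1,c_3$ and covariance $c_2$. Wick's formula gives
$$\psi=c_2\Big[1-\gamma\eta^2\Big(\frac{c_1}{r_\alpha}+\frac{c_3}{r_\beta}\Big)\Big]+\mathcal O(\eta^4). \tag{22}$$
This holds with all derivatives, uniformly for bounded $c_i$ and $r_\alpha,r_\beta\ge c$. In particular, $\langle S_{\alpha\alpha}\rangle=1-2\gamma\eta^2/r_\alpha+\mathcal O(\eta^4)$. The $\eta^2$ terms therefore cancel in the marginal components, which we put next.

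Assign the degree $d=|I|+|J|$ to $X_{ab}$, and suppose that $d\ge1$. Write $\tilde X=X+\eta^2\Sigma$. By (14), $\Sigma_{ab}$ involves only $r$ and entries of degree $d-2$. For $t,t'\in\mathbb R^{\mathcal E}$, put $t^I=\prod_{e\in I}t_e$ and
$$k_{\alpha\beta}(t,t')=\sum_{I,J}t^It'^J\tilde X_{(\alpha,I)(\beta,J)} .$$
The function $\varphi_a(y)$ equals $\partial_t^I\sigma_{\tau_\alpha}(\sum_Jt^Jy_{\alpha J})$ at $t=0$. Hence
$$\langle S_{ab}\rangle=\partial_t^I\partial_{t'}^J\,\psi\big(k_{\alpha\alpha}(t,t),k_{\alpha\beta}(t,t'),k_{\beta\beta}(t',t')\big)\big|_{t=t'=0}.$$
This is a polynomial in the entries of degrees $1,\dots,d$. Its coefficients are derivatives of $\psi$ at $(1,X_{\alpha\beta},1)$.

By symmetry, assume $I\ne\emptyset$. Entries of degree $d$ occur only in
$$\partial_2\psi\;\tilde X_{ab}+\mathbf 1_{J=\emptyset}\;\partial_1\psi\sum_{I_1\sqcup I_2=I}\tilde X_{(\alpha,I_1)(\alpha,I_2)} .$$
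Order the entries by degree. Within one degree, take first those with $I,J\ne\emptyset$, then those with $J=\emptyset$ and $\beta=\alpha$, and then the rest. This ordering is triangular. By (15) and (22), each of these components is affine in its own coordinate, with slope
$$1-\eta^2\Big(\frac d2+\frac{2\gamma}{r_\alpha}\mathbf 1_{J=\emptyset,\,\beta=\alpha}\Big)+\mathcal O(\eta^4).$$
This proves (21).

**Step 2: iteration.** Let $y_\ell$ be a fixed partial derivative of the $j$-th component of $\Phi_{s\to\ell}$. We use induction on the order of the derivative and then on $j$.

For positive order, the chain rule gives $y_{t+1}=(\partial_j\Phi_{\eta_t,j})\,y_t+t^{-1}F_t$ if $j$ is stable. The same holds with $t^{-2}F_t$ if $j$ is marginal. Here $F_t$ is a sum of derivatives of $f_{\eta_t,j}$ along the orbit, multiplied by derivatives of the orbit. Each of the latter has lower order or belongs to an earlier coordinate. By (21),
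$$\begin{aligned}|y_\ell|&\le C(s/\ell)^{1/2}|y_s|+C\sum_{t=s}^{\ell-1}(t/\ell)^{1/2}\,t^{-1}|F_t|&&(j\text{ stable}),\\|y_\ell|&\le C|y_s|+C\sum_{t=s}^{\ell-1}t^{-2}|F_t|&&(j\text{ marginal}).\end{aligned} \tag{23}$$

At order zero, $|\rho_{\alpha\beta}|\le1$. By (16), $r_\alpha$ never exceeds the larger of its initial value and $3c_+$. The other components are affine in their own coordinate, so the first bound in (23) applies to them as well. The induction now bounds each derivative by a polynomial in the initial point, uniformly in $s$ and $\ell$.

Finally, suppose that the derivative includes a stable direction. If $j$ is marginal, then $y_s=0$, and (23) gives a factor $1/s$. If $j$ is stable, every term of $F_t$ has a factor differentiated in that direction. By induction, $F_t$ carries a factor $\varepsilon_{s,t}$. The claim follows from
$$(s/\ell)^{1/2}+\sum_{t=s}^{\ell-1}(t/\ell)^{1/2}\,t^{-1}\varepsilon_{s,t}\le C\varepsilon_{s,\ell}. \qquad ∎$$

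## D Proof of main theorems

### D.1 Proof of Theorem 4.2

**Step 1: moments have uniform expansions.** Let $g$ range over a bounded family. We claim that, for each $M$ and all sufficiently large $n$,
$$\mathbb E\,g(\omega_\ell)=\sum_{j<M}a_j(g,\ell,G)\,n^{-j}+\mathcal O(n^{-M}), \tag{24}$$
with coefficients and error constant bounded uniformly in $g$, $\ell$ and $G$. Once (24) holds for a given $M$, it also holds for uniformly expandable functions. To see this, apply it to their coefficients and bound their remainders by Lemma A.1.

For $M=0$, the claim is Lemma A.1. Assume it for $M$, and put $g_s=g\circ\Phi_{s\to\ell}$. The Markov property gives the telescoping identity
$$\mathbb E\,g(\omega_\ell)=g_1(\omega_1)+\sum_{s=1}^{\ell-1}\mathbb E\big[(\mathcal T_{\eta_s}g_{s+1}-g_{s+1}\circ\Phi_{\eta_s})(\omega_s)\big].$$
By Lemma C.1, the first term is bounded, and $g_{s+1}$ satisfies the hypotheses of Lemma B.3 with $\varepsilon=\varepsilon_{s,\ell}$. The sum therefore equals
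$$\frac1n\sum_{s=1}^{\ell-1}\Big(\frac{\varepsilon_{s,\ell}}s+s^{-3/2}\Big)\,\mathbb E f_{s,\ell}(\omega_s;n)$$
with uniformly expandable functions $f_{s,\ell}$. The weights in parentheses have a sum bounded independently of $\ell$. Applying the induction hypothesis to each expectation proves (24) for $M+1$.

Give the pairs of $\pi$ the indices $1,\dots,p$. By Lemma 4.1 and (13),
$$n^{1-p}\,\mathcal C^{(\ell)}_\pi(n)=\mathbb E^c\big[\,r_{\alpha_v}^{-1/2}\,Y_{i_v,(\alpha_v,I_v)}:\ v\,\big]. \tag{25}$$
Given $\omega_\ell$, the joint moments of these variables are uniformly expandable by Lemma B.1(a). A cumulant is a polynomial in moments. Hence (25) has an expansion to every order, with coefficients and remainders bounded uniformly in $\ell$ and $G$.

**Step 2: the first $p-1$ coefficients vanish.** For this we may fix $\ell$ and $G$. We use the law of total cumulance [22]:
$$\mathbb E^c[y_1,\dots,y_k]=\sum_{\mathcal P}\mathbb E^c\Big[\mathbb E^c[\,y_i:i\in\mathcal B\mid\omega\,]:\ \mathcal B\in\mathcal P\Big],$$
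where $\mathcal P$ runs over the partitions of $\{1,\dots,k\}$.

Let $f_i=\mathcal O(n^{-d_i})$ be expandable functions, with integers $d_i\ge0$. We claim that
$$\mathbb E^c[f_1(\omega_\ell;n),\dots,f_k(\omega_\ell;n)]=\mathcal O\big(n^{1-k-\sum_id_i}\big). \tag{26}$$
The coefficients of $f_i$ of order below $d_i$ vanish. By Lemma A.1, it thus suffices to treat tempered $f_i$ that do not depend on $n$, with $d_i=0$.

For $\ell=1$ the state is deterministic, so (26) holds. For $\ell>1$, condition on $\omega_{\ell-1}$. By Lemma B.2, a block $\mathcal B$ contributes an expandable function of order $n^{1-|\mathcal B|}$. By induction on $\ell$, each partition then contributes $\mathcal O(n^{1-k})$. This proves (26).

Now condition (25) on $\omega_\ell$. By Lemma B.1, a block with $t_{\mathcal B}$ distinct neural indices contributes an expandable function of order $n^{1-t_{\mathcal B}}$. By (26), a partition contributes $\mathcal O(n^{1-\sum t_{\mathcal B}})$. Since $\sum t_{\mathcal B}\ge p$, the cumulant (25) is $\mathcal O(n^{1-p})$.

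**Step 3: conclusion.** By Step 2, the uniform expansion of (25) starts at order $n^{1-p}$. Take it with remainder $\mathcal O(n^{1-p-M})$ and multiply by $n^{p-1}$. This gives (5) for $n\ge n_0(M)$.

For the finitely many smaller widths, Lemma A.1 and (13) bound all rescaled moments uniformly in $\ell$. Enlarging the constants covers these widths. It also gives the last assertion of the theorem for $n<p$. ∎

### D.2 Proof of Theorem 4.3

In this proof $n$ is fixed. Random error terms are bounded in every $L^k$, and cubes of vectors are taken entrywise.

**Step 1: the functional $\mathsf E_u$.** The part of the drift in (6) that is linear in the variables is
$$-\sum_{\alpha,I}\big[(|I|/2+\Pi_\alpha)w_{\alpha I}\big]\cdot\nabla_{\alpha I}.$$
Write each $w_{\alpha I}$ in an orthonormal basis containing $u_\alpha$. This part is then diagonal on monomials. Its eigenvalues do not depend on $u$, and they are at most $-1$ on the nonconstant monomials of $\mathcal V$.

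The other drift terms preserve the degree and increase the number of factors. The second-order terms lower the degree by two. Thus $\mathcal G_u$ is triangular, and zero is a simple eigenvalue with the constants as eigenspace. The functional $\mathsf E_u$ therefore exists and is unique.

By the Cayley–Hamilton theorem, $\mathsf E_u=\prod_\lambda(1-\mathcal G_u/\lambda)$, where $\lambda$ runs over the nonzero eigenvalues with multiplicity. Hence it is polynomial in $u$. By uniqueness, it is equivariant under rotations.

A fixed rescaling of the monomials makes the off-diagonal part of $\mathcal G_u$ smaller than $1/4$ in norm. On $\mathcal V$ modulo constants, this gives, uniformly in $u$,
$$\Big\|\prod_{j=s}^{\ell-1}\big(1+\mathcal G_u/j\big)\Big\|\le C(s/\ell)^{3/4}. \tag{27}$$

**Step 2: the rotated network.** The matrices $O_\ell$ are independent and Haar distributed. Set $O_0=\mathbb I$. Replace the weight and bias parts of $\xi_e$ in layer $\ell$ by $O_\ell^\top\xi^W_eO_{\ell-1}$ and $O_\ell^\top\xi^b_e$. Given the weights, this leaves their law unchanged. The new directions are therefore independent of the weights.

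Let $y^{(\ell)}(t)$ be $O_\ell^\top z^{(\ell)}$, with $z^{(\ell)}$ evaluated at the parameters $\theta+\sum_et_e\xi_e$. In terms of the new directions of layer $\ell+1$,
$$y^{(\ell+1)}(t)=\Big(\mathbb I+\sum_et_e\xi^W_e\Big)O_\ell^\top\sigma\big(O_\ell\,y^{(\ell)}(t)\big)+\sum_et_e\xi^b_e. \tag{28}$$
In particular, $y^{(\ell)}$ depends on the weights only through $O_1,\dots,O_{\ell-1}$. Define
$$w^{(\ell)}_{\alpha I}=(n\kappa)^{-1/2}\,\ell^{(1-|I|)/2}\,O_\ell^\top\partial_Iz^{(\ell)}(x_\alpha).$$
By (13) and Lemma A.1, these vectors have bounded moments. We will also use the following consequence of (10):
$$\mathbb E\big[O^\top(Ow)^3\big]=\frac{3|w|^2w}{n+2}. \tag{29}$$

**Step 3: the preactivations.** By (15) and (17),
$$(\ell+1)r'_\alpha-\ell r_\alpha=\tfrac{2\gamma}3\mu_\alpha+\mathcal O(1/\ell).$$
The variables $\mu_\alpha$ of successive layers are independent and identically distributed, with mean $3n/(n+2)$. Hence $r_\alpha=1/\kappa+\mathcal O(\ell^{-1/2})$. Since $r_\alpha\ge c$, it follows that
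$$|w^{(\ell)}_{\alpha\emptyset}|=(\kappa r_\alpha)^{-1/2}=1+\mathcal O(\ell^{-1/2}).$$

The direction $\hat u$ of $w^{(\ell)}_{\alpha\emptyset}$ evolves by
$$\hat u'=\hat u+\frac{\gamma q_\alpha}3\big[\mu_\alpha\hat u-nO_\ell^\top(O_\ell\hat u)^3\big]+\mathcal O(\ell^{-2}).$$
By (29), the bracket has conditional mean zero. Moreover, $q_\alpha\le1/(c\ell)$ is determined by the earlier layers. Burkholder's inequality shows that the directions converge in every $L^k$ to a limit $u_\alpha$, and that
$$w^{(\ell)}_{\alpha\emptyset}=u_\alpha+\mathcal O(\ell^{-1/2}). \tag{30}$$
The Borel–Cantelli lemma gives almost sure convergence.

**Step 4: the derivatives.** Write $w_\alpha(t)=\sum_It^Iw^{(\ell)}_{\alpha I}$. Differentiating (28) and expanding $\sigma$ gives
$$\begin{aligned}w^{(\ell+1)}_{\alpha I}=w^{(\ell)}_{\alpha I}+\frac{\zeta_{\alpha I}}{\sqrt\ell}+\frac1\ell\Big[\frac{1-|I|}2\,w^{(\ell)}_{\alpha I}-\frac{\gamma n\kappa}3\,\partial_t^I\,O_\ell^\top\big(O_\ell w_\alpha(t)\big)^3\big|_{t=0}\Big]+\mathcal O(\ell^{-3/2}),\end{aligned} \tag{31}$$
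where
$$\zeta_{\alpha I}=\sum_{e\in I}\Big(\xi^W_e\,w^{(\ell)}_{\alpha,I\setminus e}+\mathbf 1_{|I|=1}\sqrt{\tfrac{\ell+1}{n\kappa}}\;\xi^b_e\Big).$$
The vectors $\zeta_{\alpha I}$ are conditionally centered Gaussians. Their covariances are $\mathbb I/n$ times the second bracket in (6), evaluated at $w^{(\ell)}$. Since $\gamma n\kappa=(n+2)/2$, formula (29) shows that the bracket in (31), averaged over $O_\ell$, is the drift in (6).

Define random linear functionals on $\mathcal V$ by $m_\ell(f)=\mathbb E_\xi f(w^{(\ell)})$. Insert (31) into $f$, expand to second order, and use (30). We obtain
$$m_{\ell+1}=m_\ell\big(1+\mathcal G_u/\ell\big)+d_\ell/\ell+\mathcal O(\ell^{-3/2}).$$
Here $d_\ell$ comes from the deviation of the cubic term from its average over $O_\ell$. It is a martingale difference with bounded moments, so $\sum_{j\ge\ell}d_j/j=\mathcal O(\ell^{-1/2})$.

The functional
$$\Delta_\ell=m_\ell-\mathsf E_u+\sum_{j\ge\ell}d_j/j$$
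vanishes on constants. It satisfies $\Delta_{\ell+1}=\Delta_\ell(1+\mathcal G_u/\ell)+\mathcal O(\ell^{-3/2})$. The bound (27) holds for every value of $u$, so
$$\Delta_\ell=\mathcal O\Big(\sum_{s\le\ell}(s/\ell)^{3/4}s^{-3/2}\Big)=\mathcal O(\ell^{-1/2}).$$
Thus $m_\ell=\mathsf E_u+\mathcal O(\ell^{-1/2})$. Since $\widehat T^{(\ell)}_{\mathfrak g}=\mathbb E_\xi\prod_vL_v$, applying this to the entries of $\bigotimes_vw_{\alpha_vI_v}$ proves (7).

Finally, $O_\ell$ is independent of the left-hand side of (7). Rotating back by $O_\ell$ therefore gives the same joint law as rotating by an independent Haar matrix $O$. The equivariance of $\mathsf E_u$ gives the last assertion. ∎
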